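# CuReN: Optimal Assured ReLU NN Architectures for Piecewise-Linear Controllers

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how large a Rectified Linear Unit (ReLU) Neural Network (NN) architecture must be to implement, exactly, every Continuous Piecewise-Linear (CPWL) function on $\mathbb R^n$ with $N$ local linear functions. Ferlez and Shoukry use such an architecture to implement Model Predictive Control (MPC) laws. For fixed $n$, the best published bound on its size is $O(N^{n+1})$. We show that the optimum is the cube root of this: with $T=\sum_{i\le n+1}\binom Ni$, the smallest architecture has $T^{1/3+o(1)}$ neurons, uniformly in $n$. We also determine the optimal trade-off between size and depth.

Our construction, CuReN (Cube-root ReLU Network), has two parts. The first stores a Boolean description of the function in a dense layer. The second recovers the exact function value from polylogarithmically many queries to that description. The matching lower bound is attained by a single function, which is also the MPC law of a plant with $n+3$ states. Finally, for each fixed $n$ and large $N$, we prove Ferlez and Shoukry's conjecture that hinging hyperplanes need fewer max units than their lattice architecture.

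## 1 Introduction

A neural controller can only be trained after its architecture has been chosen, and no training algorithm can compensate for an architecture that is too small. Ferlez and Shoukry [1] therefore proposed choosing an *assured* architecture, for which some assignment of weights exactly implements a desired controller. Their algorithm, AReN, first bounds the number $N$ of local linear functions of an MPC law. It then returns an architecture intended to implement every CPWL function with that many.

We ask what the second step must cost. AReN uses a two-level lattice of min and max units. Its authors conjectured that a minimal hinging hyperplane form would be smaller, and noted that no characterization of the minimum in terms of $N$ was available [1, Section 6].

We determine the minimum for both forms, and for unrestricted ReLU NNs. For fixed $n$, the answers are as follows, up to factors $N^{o(1)}$.

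| Representation | Optimal worst-case size |
|---|---|
| AReN's lattice architecture, optimally sized | $N^{n+2}$ min/max units |
| Hinging hyperplanes | $N^{n+1}$ max units |
| ReLU NN of polylogarithmic depth | $N^{(n+1)/2}$ neurons |
| ReLU NN of any depth | $N^{(n+1)/3}$ neurons |

The construction behind the last two rows rests on two facts:

- A CPWL function is determined by its local linear functions and one bit for each cell in the arrangement of their graphs. A ReLU NN with $U$ neurons can store about $U^3$ bits.
- Reading those bits requires comparisons, which a continuous network cannot make everywhere. However, at any state, the differences between the local linear functions occupy at most $n+1$ ranges of magnitude. Among $O(n^2)$ suitably tuned copies of a search, a majority therefore make no error at all, and their median is exact.

**Related work:** Arora et al. [5] showed that every CPWL function is a ReLU NN, using the hinging hyperplanes of Wang and Sun [6]. Size bounds in terms of $N$ were given in [1, 7, 8, 9]. The best we know is $O(N^{n+1})$ [11, Theorem 8.1], which also follows from [10]. Zanotti [12] showed that such a function can have $N^{n+1-o(1)}$ linear regions, by lifting the long monotone paths of Balogh et al. [13] to higher dimensions. Our hard functions adapt that construction. For bounds on networks that *approximate* MPC, see [23].

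Several of our tools are borrowed. Storing many bits in one weight, and counting sign patterns layer by layer, come from work on VC dimension [14, 15]. The former was used to memorize finite data sets in [16]. Taking a median of copies to remove the failure set of an approximation is from [17]. We also use universal hashing [18] and random sampling of pivots [19]. Our treatment of magnitudes is in the spirit of Frank and Tardos [20]. What is new here is the optimal bound, obtained from a search that makes these tools exact on all of $\mathbb R^n$, for arbitrary real coefficients, with polylogarithmic overhead.

## 2 Problem Formulation

### 2.1 Piecewise-Linear Controllers and Neural Networks

A function is CPWL if it is continuous and its domain is a finite union of polyhedra on each of which it is affine. Its *local linear functions* are the affine functions that agree with it on a nonempty open set. Let $\mathcal F(N,n)$ be the set of CPWL functions $\mathbb R^n\to\mathbb R$ with at most $N$ local linear functions.

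Our motivating example is MPC of the plant $x^+=Ax+Bu$ with output $Cx$. As in [1], the controller minimizes

$$x_{N_c+1}^{\mathsf T}Px_{N_c+1}+\sum_{k=0}^{N_c}\big(x_k^{\mathsf T}Qx_k+u_k^{\mathsf T}Ru_k\big),\qquad P,Q\ge0,\quad R>0,$$

subject to box constraints on $u_0,\dots,u_{N_c}$ and $Cx_1,\dots,Cx_{N_c}$. The law $\mu_{\rm MPC}:x_0\mapsto u_0$ is CPWL on a convex polyhedron [2].

A ReLU NN alternates affine maps with the element-wise map $[v]_+=\max\{v,0\}$, and ends with an affine map. Its *architecture* is its list of layer widths. Its *depth* $L\ge1$ is the number of hidden layers, and its *size* $U$ is the number of hidden neurons. We write $W$ for the number of nonzero weights, excluding biases. Weights and biases are arbitrary real numbers.

### 2.2 Main Problem

An architecture is *assured* for $\mathcal F(N,n)$ if, for every $f\in\mathcal F(N,n)$, some choice of weights and biases implements $f$ on all of $\mathbb R^n$.

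**Problem 1.** Given $N$ and $n$, find the smallest architecture that is assured for $\mathcal F(N,n)$, with or without a limit on its depth.

We assume $N\ge2$ and $1\le n\le N$. Larger $n$ reduces to $n=N$ at no cost in size or depth, because $f$ factors through the values of its local linear functions by (2) below. Write $[N]=\{1,\dots,N\}$ and

$$T=\sum_{i=0}^{n+1}\binom Ni .$$

An arrangement of $N$ hyperplanes in $\mathbb R^{n+1}$ has at most $T$ open cells, with equality in general position [24]. Directly from the definition,

$$T\ge2^n,\qquad T\ge N^2/2,\qquad T\ge N^3/6\ \text{ if } n\ge2. \tag{1}$$

The notation $\tilde O$ hides an absolute constant and a fixed power of $\log T$. By (1), it absorbs fixed powers of $n$ and $\log N$. The notation $o(1)$ refers to $N\to\infty$, uniformly in $n$ unless $n$ is declared fixed.

## 3 Framework

### 3.1 The Boolean Description of a CPWL Function

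**Theorem 1** (Lattice form [3, 4]). *Let $f$ be CPWL on a closed convex set with nonempty interior, with local linear functions among $\ell_1,\dots,\ell_N$. There are nonempty sets $s_1,\dots,s_M\subseteq[N]$ such that*

$$f(x)=\max_{j\le M}\ \min_{i\in s_j}\ell_i(x). \tag{2}$$

Conversely, every expression (2) defines a member of $\mathcal F(N,n)$. Fix one, and put

$$S(x,\tau)=\{i:\ell_i(x)>\tau\},\qquad \mathcal S=\{S(x,\tau):x\in\mathbb R^n,\ \tau\in\mathbb R\}.$$

Let $\varphi(S)=1$ if $S$ contains some $s_j$, and $\varphi(S)=0$ otherwise.

**Proposition 1.** *We have $|\mathcal S|\le T$. Moreover, if $\ell_{i^*}(x)=f(x)$, then $\varphi(S(x,\tau))=1$ if and only if $i^*\in S(x,\tau)$.*

*Proof.* Increasing $\tau$ slightly leaves $S(x,\tau)$ unchanged and moves $(x,\tau)$ into an open cell of the arrangement of the graphs of the $\ell_i$. The set $S(x,\tau)$ is constant on each cell, which proves the first claim. Both conditions in the second claim say that $f(x)>\tau$. ∎

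### 3.2 Main Results and Structure of the Architecture

**Theorem 2** (Upper bounds). *From $N$ and $n$ alone, one can construct architectures assured for $\mathcal F(N,n)$ with each of the following properties:*

*(a) depth $\tilde O(D)$ and size $\tilde O(\sqrt{T/D})$, for any chosen integer $1\le D\le T^{1/3}$;*

*(b) constant depth and size $O(N^{(n+1)/2+\varepsilon})$, for fixed $n$ and $\varepsilon>0$;*

*(c) only $\tilde O(\sqrt T)$ weights need be nonzero, in positions independent of $f$.*

**Theorem 3** (Lower bounds). *There are $f\in\mathcal F(N,n)$ and a finite set $X\subset\mathbb R^n$ such that every ReLU NN agreeing with $f$ on $X$ satisfies*

$$WL\ge T^{1-o(1)},\qquad U^2L\ge T^{1-o(1)},\qquad W\ge T^{1/2-o(1)}.$$

*This holds even if connections may skip layers.*

**Corollary 1.** *The smallest architecture assured for $\mathcal F(N,n)$ has $T^{1/3+o(1)}$ neurons.*

*Proof.* Take $D=\lfloor T^{1/3}\rfloor$ in Theorem 2(a), and use $L\le U$ in Theorem 3. ∎

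By Theorem 1, an MPC law with $m$ inputs and at most $N$ local linear functions is implemented by $m$ parallel copies of any architecture in Theorem 2.

CuReN consists of a *memory* that evaluates $\varphi$ (Section 4) and a *search* that uses the memory to find $f(x)$ (Section 5). Section 6 proves Theorem 3.

## 4 Storing the Boolean Description in a ReLU NN

### 4.1 Bits at a Variable Scale

A constant number of ReLUs suffices to compute $|v|$ or the minimum or maximum of two numbers. The identity $v=[v]_+-[-v]_+$ carries a signal through a layer. We give each named quantity its own neurons, so a long sum is formed only once.

For $t\ge0$, a bit $\beta$ is *stored at scale $t$* as the number $\beta t$. The scale is itself a signal, and it may be zero. For $s\ge0$, define

$$\operatorname{clip}(v,s)=\max\{-s,\min\{v,s\}\}.$$

This multiplies a signal by a stored bit:

$$\operatorname{clip}(v,\beta t)=\beta v,\qquad\text{provided } |v|\le t \text{ when }\beta=1. \tag{3}$$

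A stored string $\beta$ can be tested against a fixed string $a$ by one neuron:

$$\mathbf 1[\beta=a]\,t=\Big[t-\sum_{i:a_i=0}\beta_it-\sum_{i:a_i=1}(t-\beta_it)\Big]_+. \tag{4}$$

Finally, for an integer $0\le s\le N$,

$$(s\bmod2)\,t=st+2\sum_{j=1}^{N-1}(-1)^j[st-jt]_+. \tag{5}$$

### 4.2 Implementing the Memory

**Proposition 2.** *Let $1\le D\le T$ be an integer. There is a network that maps $t\ge0$ and the indicator vector of any $S\in\mathcal S$, stored at scale $t$, to $\varphi(S)t$. It has depth $O(D)$, size $\tilde O(N+\sqrt{T/D}+D)$, and $\tilde O(N+T/D+D)$ connections. Its wiring does not depend on $f$.*

*Proof.* Round $D$ down to a power of two. Let $E$ be the least power of two with $E^2D\ge2T$, and write $E^2D=2^b$. Then $E=O(\sqrt{T/D})$ and $b=O(\log T)$.

*Addresses.* Identify subsets of $[N]$ with vectors in $\mathbb F_2^N$. Under a uniformly random linear map $h:\mathbb F_2^N\to\mathbb F_2^b$, two distinct vectors collide with probability $2^{-b}$. Hence a given $S\in\mathcal S$ collides with another member of $\mathcal S$ with probability at most $1/2$.

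Put $J=\lceil\log_2T\rceil+1$. By a union bound, there are linear maps $h_1,\dots,h_J$ such that each $S\in\mathcal S$ is collision-free under at least one of them. Define a table $G_j$ by setting $G_j(a)=1$ exactly when a unique $S\in\mathcal S$ has $h_j(S)=a$ and this $S$ has $\varphi(S)=1$. Then

$$\varphi(S)t=\min\Big\{t,\ \sum_jG_j(h_j(S))\,t\Big\}\qquad(S\in\mathcal S).$$

By (5), all addresses $h_j(S)$ can be computed at scale $t$ in constant depth, with $\tilde O(N)$ neurons and connections. The maps $h_j$ enter only as weights.

*Tables.* To read a table $G$, split its address as $(a_1,a_2,a_3)\in[E]\times[E]\times[D]$. Use the weights

$$w_{ij}=\sum_{d=1}^DG(i,j,d)\,4^{-d}\in[0,1/3].$$

With (4) and one dense $E\times E$ layer, compute $v_j=\sum_iw_{ij}\mathbf 1[a_1=i]t$ for every $j$. By (3),

$$v:=\sum_j\operatorname{clip}(v_j,\mathbf 1[a_2=j]t)=w_{a_1a_2}t .$$

For $d=1,\dots,D$ in turn, compute

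$$c_d=2[4v-t/2]_+-2[4v-t]_+,\qquad v\leftarrow4v-c_d.$$

If the leading digit is $0$, then $4v\le t/3$. If it is $1$, then $4v\ge t$. Thus $c_d=G(a_1,a_2,d)t$, and the update removes that digit. Accumulating $\operatorname{clip}(c_d,\mathbf 1[a_3=d]t)$ over $d$ gives the requested entry.

Each of these $D$ steps has constant depth and carries $O(b)$ signals. Running the $J$ tables in parallel gives the stated bounds. ∎

## 5 Searching for the Active Local Linear Function

Throughout this section, write $y_i=\ell_i(x)$. A *gap* is a nonzero number $|y_i-y_j|$.

### 5.1 The Gaps Occupy Few Ranges

**Proposition 3.** *There is $\Gamma\ge2$, depending only on $\ell_1,\dots,\ell_N$, such that for every $x$ the gaps are covered by at most $n+1$ intervals $[\lambda,\Gamma\lambda]$ with $\lambda>0$.*

*Proof.* The differences $\ell_i-\ell_j$ form a finite set in a vector space of dimension $n+1$. There are finitely many ways to express one difference as a combination of linearly independent differences. Choose $\Gamma\ge2$ to bound the sum of the absolute coefficients in all these expressions.

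Given $x$, list the differences in increasing order of their absolute value at $x$. Mark each one that is not in the span of its predecessors. The marked differences are independent, so there are at most $n+1$ of them.

A difference $g$ with $g(x)\ne0$ is a combination of the marked differences at or before its position. If $g'$ is the last of these, then $|g'(x)|\le|g(x)|\le\Gamma|g'(x)|$. ∎

Call $x$ *$\theta$-clear* if no quotient of two gaps lies in $[\theta,2N\theta]$. Set

$$\theta_c=(4N\Gamma^2)^{-c},\qquad c=1,\dots,2(n+1)^2+1 .$$

**Corollary 2.** *Every $x$ is $\theta_c$-clear for more than half of the indices $c$.*

*Proof.* The quotients lie in at most $(n+1)^2$ intervals, each with endpoints in ratio $\Gamma^2$. Consecutive intervals $[\theta_c,2N\theta_c]$ are separated by a factor $2\Gamma^2$. Hence each interval of quotients meets at most one of them. ∎

### 5.2 The Search

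Fix an integer $r\ge2$, and put

$$k=\lceil5r\ln T\rceil,\qquad \nu=n+1+\lfloor\log_rN\rfloor,\qquad \mathcal I=\{S'\setminus S:S,S'\in\mathcal S\}.$$

We number the $\ell_i$ so that the following holds:

> $(*)$ If $I'\subseteq I$ both belong to $\mathcal I$ and $|I'|>|I|/r$, then $I'$ contains one of the $k$ smallest elements of $I$.

Such a numbering exists. The condition is automatic when $|I|\le k$. Otherwise, a uniformly random numbering violates it for a given pair with probability at most $(1-1/r)^k\le T^{-5}$, and there are at most $T^4$ pairs.

**Algorithm 1:** `Search`$(x,\theta)$.

Start with $I=[N]$, $p=y_1$ and $t=\sum_{i\in I}|y_i-p|$. Perform the following round $\nu$ times, and return $p$.

1. For $j\le k$, let the pivot $p_j$ be $y_i$, where $i$ is the $j$th smallest element of $I$. If $|I|<j$, let $p_j=p$.
2. For $j\le k$, form the sets
$$S_j^+=\{i\in[N]:y_i-p_j>\theta t\},\qquad S_j^-=\{i\in[N]:y_i-p_j\ge-\theta t\}.$$
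3. Evaluate $\varphi$ on these $2k$ sets.
4. Let $I'$ consist of those $i\in I$ with $\mathbf 1[i\in S]=\varphi(S)$ for all $2k$ sets $S$.
5. Put $p'=y_{\min I'}$ and $t'=\sum_{i\in I'}|y_i-p'|$. Replace $(I,p,t)$ by $(I',p',t')$.

**Proposition 4.** *If $0<\theta<1/(2N\Gamma)$, then Algorithm 1 returns $f(x)$.*

*Proof.* Choose $i^*$ with $y_{i^*}=f(x)$. Each set in step 2 equals $S(x,\tau)$ for some $\tau$. By Proposition 1, $i^*$ is never removed from $I$. The sets $S(x,\tau)$ are nested, so $I$ always belongs to $\mathcal I$.

Let $w=\max_{i\in I}y_i-\min_{i\in I}y_i$. This number never increases, and $t\le Nw$. Consider a round that starts with $w>0$.

If $I'$ contains none of the $k$ smallest elements of $I$, then $|I'|\le|I|/r$ by $(*)$. Since $I'$ is nonempty, there are at most $\lfloor\log_rN\rfloor$ such rounds.

Otherwise, $I'$ contains the index of a pivot $p_j$. That index belongs to $S_j^-\setminus S_j^+$, so step 4 gives $I'\subseteq S_j^-\setminus S_j^+$. Consequently the new value of $w$ satisfies

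$$w'\le2\theta t\le2N\theta w<w/\Gamma .$$

Now $w$ is a gap, so it lies in one of the intervals of Proposition 3. All later values of $w$ lie strictly below that interval. There are therefore at most $n+1$ such rounds.

After $\nu$ rounds we must have $w=0$, and hence $p=y_{i^*}$. ∎

### 5.3 Implementing `Search`

**Proposition 5.** *For integers $r\ge2$ and $1\le D\le T$, there is an architecture assured for $\mathcal F(N,n)$ with depth $O(\nu^2D)$ and size*

$$\tilde O\big(r\,(N+\sqrt{T/D}+D)\big).$$

*Proof.* We first build a network that follows Algorithm 1 whenever $x$ is $\theta$-clear. It maintains $p$, $t$, and the bits $\alpha_i=\mathbf 1[i\in I]$ at scale $t$. Initially every $\alpha_it$ equals $t$.

*Step 1.* The bit $e_{ij}$ saying that $i$ is the $j$th smallest element of $I$ is given by

$$e_{ij}t=\Big[\alpha_it-\Big|\sum_{i'\le i}\alpha_{i'}t-jt\Big|\Big]_+ .$$

Since $|y_i-p|\le t$ for $i\in I$, equation (3) gives

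$$p_j=p+\sum_i\operatorname{clip}(y_i-p,e_{ij}t).$$

*Step 2.* Define

$$\kappa(a,t)=\theta^{-1}\big([a-\theta t]_+-[a-2\theta t]_+\big).$$

This equals $\mathbf 1[a>\theta t]\,t$ unless $\theta t<a<2\theta t$. We claim that the exception never occurs for $a=\pm(y_i-p_j)$.

It cannot occur when $t=0$. When $t>0$, the number $d=\max_{i\in I}|y_i-p|$ is a gap with $d\le t\le Nd$. An exceptional $a$ would be a gap with $\theta<a/d<2N\theta$, contradicting $\theta$-clearness.

Thus the membership bits of $i$ in $S_j^+$ and $S_j^-$ are stored exactly as $\kappa(y_i-p_j,t)$ and $t-\kappa(p_j-y_i,t)$.

*Step 3.* Use $2k$ parallel copies of the memory in Proposition 2.

*Step 4.* The bits $\alpha_i'=\mathbf 1[i\in I']$ are

$$\alpha_i't=\Big[\alpha_it-\sum_S\big|\mathbf 1[i\in S]t-\varphi(S)t\big|\Big]_+ ,$$

where the sum is over the $2k$ sets.

*Step 5.* Select $p'$ as in step 1, using $\alpha'$ and $j=1$. For $i\in I'$ we have $|y_i-p'|\le2t$, and so $t'\le2Nt$. By (3),

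$$t'=\sum_i\operatorname{clip}(|y_i-p'|,2\alpha_i't),\qquad \alpha_i't'=\operatorname{clip}(t',2N\alpha_i't).$$

The second formula moves the bits to the new scale. All the formulas remain valid when $t=0$.

*Size and depth.* Steps 1, 2, 4 and 5 have constant depth and $O(Nk)=\tilde O(rN)$ neurons. Carrying all their signals past the memories would multiply this cost by $D$. Instead, we carry only $x$ and the answers to earlier queries, each at its original scale. These are at most $n+2k\nu=\tilde O(r)$ signals.

After each batch of queries, we recompute the $y_i$ and replay the other four steps of all rounds so far, using the stored answers. A round then has depth $O(\nu+D)$ and size $\tilde O(r(N+\sqrt{T/D}+D))$. There are $\nu=O(\log T)$ rounds.

*Exactness everywhere.* Run one copy of this network for each $\theta_c$, and output the median. A sorting network computes it with $O(n^2)$ layers and $O(n^4)$ neurons. By Corollary 2 and Proposition 4, at every $x$ more than half of the copies output exactly $f(x)$. The median is therefore $f(x)$, whatever the other copies output.

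The function $f$ has affected only weights and biases, so the architecture is assured. ∎

### 5.4 Completing the Upper Bounds

*Proof of Theorem 2.* For (b), apply Proposition 5 with $D=1$ and $r=\lceil N^{\varepsilon/2}\rceil$. Then $\nu\le n+1+2/\varepsilon$ is bounded, and $N=O(\sqrt T)$ by (1).

For (c), take $r=2$ and $D=\lceil\sqrt T\rceil$. Compute the prefix sums in steps 1 and 5 by repeated doubling, using $O(\log N)$ layers with $O(N)$ connections each. Everything outside the memories then has $\tilde O(N)$ connections. The total is $\tilde O(N+T/D+D)=\tilde O(\sqrt T)$.

For (a) with $n\ge2$, take $r=2$. Both $N$ and $D$ are $O(T^{1/3})$, and $T^{1/3}\le\sqrt{T/D}$.

For (a) with $n=1$, we cannot afford to evaluate all $N$ lines, and use a binary search instead. Affine functions are trivial to implement, so let $f$ have breakpoints $b_1<\dots<b_q$, where $1\le q\le\binom N2<T$. It suffices to implement $f$ on $[b_1,b_q]$: we can project $x$ onto this interval and add two ReLUs for the tails. Set $b_0=-\infty$ and $b_{q+1}=\infty$.

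On $[b_{j-1},b_{j+1}]$, the function $f$ is the maximum or the minimum of the two lines meeting at $b_j$. Store their indices and this choice under address $j$, in $O(\log N)$ of the tables from Proposition 2. Repeat entry $q$ at unused addresses. All bits now have scale $1$.

A line can be evaluated from its index with $O(\sqrt N)$ neurons. Rescale $x$ to $\xi\in[0,1]$, and write the lines as $a_{ii'}\xi+a'_{ii'}$ with $i,i'\le\lceil\sqrt N\rceil$. Let $e_i$ and $e'_{i'}$ be the indicators of the two halves of the index, computed by (4). If $\Lambda$ bounds the absolute values of all lines on $[b_1,b_q]$, the selected value is

$$\sum_{i'}\operatorname{clip}\Big(\sum_i\big(a_{ii'}\operatorname{clip}(\xi,e_i)+a'_{ii'}e_i\big),\ \Lambda e'_{i'}\Big).$$

Let $d_j$ be the difference of the two lines at $b_j$, signed to be increasing. Choose $\delta>0$ with $d_j(b_{j+1})>6\delta$ for all $j<q$. Copy $c\in\{1,2,3\}$ searches for the least $j$ with $d_j(x)\le(2c-1)\delta$. The test for $j$ switches at a point of $(b_j,b_{j+1})$, and it succeeds for $j=q$. Binary search therefore finds an index with $x\in[b_{j-1},b_{j+1}]$, from which we compute $f(x)$.

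Implement each test by a ramp that is exact unless $(2c-1)\delta<d_j(x)<2c\delta$. These exceptional intervals are disjoint for distinct pairs $(j,c)$. At most one copy can fail, so the median of the three is exact.

This network has depth $\tilde O(D)$ and size $\tilde O(\sqrt N+\sqrt{T/D}+D)=\tilde O(\sqrt{T/D})$. ∎

## 6 Bounding the Size of Every Implementation from Below

### 6.1 Functions with Many Peaks

We use the following result on line arrangements, stated in terms of functions as in [12].

**Theorem 4** (Balogh et al. [13]). *Some member of $\mathcal F(N,1)$ has $N^{2-o(1)}$ breakpoints.*

**Proposition 6.** *Fix $n$. There are $f\in\mathcal F(N,n)$ and $N^{n+1-o(1)}$ points such that every concave function $h\le f$ agrees with $f$ at no more than one of these points.*

*Proof.* Put $N_1=\lfloor N/2\rfloor$, and take $g\in\mathcal F(N_1,1)$ with $q=N^{2-o(1)}$ breakpoints. Number its lines by nondecreasing slope.

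Each pair of lines accounts for at most one breakpoint. Hence at least $q/2$ breakpoints join lines whose indices differ by more than $q/(2N_1)$. By averaging, there is an index $j$ for which at least $q^2/(4N_1^2)$ breakpoints join a line of index at most $j$ to one of index greater than $j$.

At each of these breakpoints, the two slopes are distinct, and the slope of line $j$ lies weakly between them. Perturbing that slope slightly up or down gives a number $\sigma$ that is strictly between the two slopes at half of these breakpoints or more, and is not the slope of any line.

Replace $g(\xi)$ by $g(\xi)-\sigma\xi$. Those breakpoints become strict local extrema. No slope is zero, so maxima and minima alternate. Thus $g$ has $N^{2-o(1)}$ strict local maxima.

Let $\Lambda$ exceed $|g|$ at all these maxima, and put $N_2=\lfloor N/(4n)\rfloor$. Define

$$z(\xi)=\max_{j\in[N_2]}\Lambda(1-4|\xi-j|),\qquad f(x)=\min\{g(x_1),z(x_2),\dots,z(x_n)\}.$$

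This uses at most $N_1+2N_2(n-1)\le N$ affine functions. Take the points for which $x_1$ is a strict local maximum of $g$ and $x_2,\dots,x_n\in[N_2]$. There are $N^{n+1-o(1)}$ of them, and $f(x)=g(x_1)$ at each.

On the segment joining any two of these points, $f$ falls strictly below both endpoint values. If the points differ in one of $x_2,\dots,x_n$, this happens where that coordinate is a half-integer, since there $f\le-\Lambda$. Otherwise it happens next to the lower of the two maxima of $g$.

A concave function never falls below both its endpoint values on a segment. Hence a concave $h\le f$ cannot agree with $f$ at both points. ∎

**Proposition 7.** *There are $\Delta\ge T^{1-o(1)}$ pairs $(x^{(j)},\tau_j)$ such that, for every nonempty $Y\subseteq[\Delta]$, some $f_Y\in\mathcal F(N,n)$ satisfies*

$$f_Y(x^{(j)})\ge\tau_j\iff j\in Y .$$

*Proof.* It suffices to choose affine functions $\ell_1,\dots,\ell_N$ and pairs for which the sets $S_j=\{i:\ell_i(x^{(j)})\ge\tau_j\}$ are nonempty and pairwise incomparable. Indeed, put

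$$f_Y=\max_{j'\in Y}\ \min_{i\in S_{j'}}\ell_i .$$

Then $f_Y(x^{(j)})\ge\tau_j$ exactly when $S_{j'}\subseteq S_j$ for some $j'\in Y$, that is, when $j\in Y$. We give two choices.

For the first, take the function and points of Proposition 6, with $\tau_j=f(x^{(j)})$. By (2), $S_j$ contains the index set of a term attaining the maximum at $x^{(j)}$. Thus $\min_{i\in S_j}\ell_i$ is a concave function below $f$ that agrees with $f$ at $x^{(j)}$. If $S_j\subseteq S_{j'}$, it also agrees with $f$ at $x^{(j')}$, so $j=j'$. This gives $\Delta\ge T^{1-o(1)}$ for each fixed $n$.

For the second, take affine functions whose graphs are in general position. The $T$ cells give distinct sets $S(x,\tau)$, of which one is empty. At least $(T-1)/N$ of the others have the same cardinality, and are therefore incomparable. Choosing an interior point of each corresponding cell gives $\Delta\ge T/(2N)$.

To obtain uniformity, fix $\varepsilon>0$ and put $n_0=\lceil1/\varepsilon\rceil$. For $n\ge n_0$ and large $N$, we have $T\ge\binom N{n_0+1}\ge(2N)^{n_0}$, so the second choice gives $\Delta\ge T^{1-\varepsilon}$. The first choice covers the finitely many $n<n_0$. ∎

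### 6.2 Counting the Behaviors of Small Networks

We use Warren's bound in the following form [21]: $s\ge1$ real polynomials of degree at most $d\ge1$ in $v$ variables realize at most $(8eds)^v$ sign vectors in $\{-,0,+\}^s$.

*Proof of Theorem 3.* Take the pairs from Proposition 7, discarding some if necessary so that $\Delta\le T$. Let $X$ be the set of points $x^{(j)}$. The *pattern* of a network is the set of $j$ for which its output at $x^{(j)}$ is at least $\tau_j$.

Repeatedly delete neurons with no nonzero outgoing weight. This leaves at most $W$ neurons and at most $\min\{L,W\}$ nonempty hidden layers. For $1\le Z\le T$, we count the patterns of all such reduced networks with $(W+1)(L+1)\le Z$.

These networks have $T^{O(Z)}$ possible wiring diagrams. Fix one. It has at most $2W+1$ parameters, including biases. Once the signs of the pre-activations in the first $i-1$ layers are fixed at all the points, the pre-activations in layer $i$ are polynomials of degree at most $i$ in the parameters.

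Apply Warren's bound to each hidden layer in turn, and then to the outputs minus the $\tau_j$. The diagram realizes at most

$$\big(8e(L+1)(W+1)\Delta\big)^{(2W+1)(L+1)}=T^{O(Z)}$$

patterns. The total over all diagrams is therefore at most $T^{cZ}$, for an absolute constant $c\ge1$.

Take $Z=\Delta/(2c\log_2T)=T^{1-o(1)}$. For large $N$, there are at most $2^{\Delta/2}<2^\Delta-1$ patterns, so some nonempty $Y$ is missed. Every network agreeing with $f_Y$ on $X$ then satisfies

$$(W+1)(\min\{L,W\}+1)>T^{1-o(1)}.$$

This gives the bounds on $WL$ and $W$. The bound on $U^2L$ follows from $W\le(U+1)(U+n)=\tilde O(U^2)$. ∎

### 6.3 The Hard Functions Are MPC Laws

The next construction adapts the difference-of-convex idea of Hempel, Goulart and Lygeros [22] to the MPC formulation of [1].

**Proposition 8.** *For every $f\in\mathcal F(N,n)$ and every box $X\subset\mathbb R^n$, there is a single-input MPC problem with $n+3$ states and $N_c=2$ whose law equals $f(x)$ on the product of $X$ with a three-dimensional box.*

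*Proof.* Write $f=g^+-g^-$, where $g^\pm=\max_i g_i^\pm$ and the $g_i^\pm$ are affine [6]. After adding a common constant, assume $g^\pm\ge1$ on $X$. Use the state $(x,v_1,v_2,c)$ and the dynamics

$$x^+=x/2,\qquad v_1^+=v_2,\qquad v_2^+=u,\qquad c^+=-c/2 .$$

Take $P=Q=0$ and $R=1$. For a large constant $\Lambda$, impose the output bounds

$$v_2\pm v_1+\Lambda(1-c)\ge2g_i^\pm(4x)\qquad\text{for all } i \text{ and both signs.}$$

Start with $x\in X$, $|v_1|,|v_2|\le1$ and $|c-4|\le1/\Lambda$. Put $\eta=\Lambda(1-c/4)$, so that $|\eta|\le1/4$. At prediction step 2, the bounds read

$$u_1\pm u_0\ge2g^\pm(x)-\eta,$$

and both right-hand sides are positive. The cost is $\frac12(u_1+u_0)^2+\frac12(u_1-u_0)^2+u_2^2$. Its minimizer under these two constraints makes both tight, so $u_0=f(x)$.

This minimizer is bounded independently of $\Lambda$. At prediction step 1, the term involving $\Lambda$ is at least $2\Lambda$, so those bounds also hold when $\Lambda$ is large. Choose the upper output bounds and the input bounds wide enough to be inactive. ∎

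Apply Proposition 8 to the function of Theorem 3 and a box containing its finite set. An architecture assured only for single-input MPC laws with $n+3$ states and $N$ local linear functions on the operating set still needs $T^{1/3-o(1)}$ neurons.

## 7 Discussion: Hinging Hyperplane and Lattice Implementations

A *hinging hyperplane form* with $K$ terms is a signed sum of $K$ maxima, each of at most $n+1$ affine functions. Let $K^*(N,n)$ be the least number of terms that suffices for every member of $\mathcal F(N,n)$. This is the maxi-min quantity proposed in [1, Section 6]. Define $M^*(N,n)$ in the same way for the lattice form (2).

**Theorem 5.** *We have $T^{1-o(1)}\le K^*(N,n)\le T$. For fixed $n$, we also have $N^{n+1-o(1)}\le M^*(N,n)\le T$.*

*Proof.* Koutschan et al. [10] show that every CPWL function is a linear combination of maxima of at most $n+1$ of its own local linear functions. Collecting equal terms, and moving the magnitude of each coefficient inside its maximum, gives $K^*\le T$.

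A form with $K$ terms has a network with skip connections, depth at most $n$, and $O(n^2K)$ nonzero weights. The bound on $WL$ in Theorem 3 therefore gives $K^*\ge T^{1-o(1)}$.

For the lattice form, we claim that

$$f=\max_{S\in\mathcal S:\ \varphi(S)=1}\ \min_{i\in S}\ell_i .$$

Each term is at most $f$, by the definition of $\varphi$. At a given $x$, equality is attained by $S(x,\tau)$ with $\tau$ slightly below $f(x)$. Hence $M^*\le T$. Every term of (2) is concave and at most $f$, so Proposition 6 gives the lower bound. ∎

AReN's architecture has $M$ min networks with $N$ inputs each, and hence at least $(N-1)M$ two-input units. For fixed $n$, it needs $N^{n+2-o(1)}$ such units even with the best possible $M$. Hinging hyperplanes need at most $nT=O(N^{n+1})$. This proves the conjecture of [1] for fixed $n$ and large $N$, with a saving of $N^{1+o(1)}$.

Theorem 5 also corrects a count in Section 5 of [1], which takes $M=\sum_{i\le n}\binom Ni$. The arrangement considered there has up to $\binom N2$ hyperplanes, so that argument gives $M=O(N^{2n})$. A lattice form with $O(N^n)$ terms does not always exist.

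Our results concern expressive power in the worst case. The polylogarithmic factors are large, the weights $\theta_c^{-1}$ can be large, and the memory stores about $D$ digits per table weight. We make no claim about training these networks. If the number $q$ of convex regions is also known and is small, the $O(Nq)$ bound of [9] can be better. When the architecture is chosen from $N$ and $n$ alone, Corollary 1 gives the optimal exponent.
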